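# Exact Infomax for multi-armed bandits: regret at every horizon, worst-case rate and Bayes optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Info-p strategy of Reddy, Celani and Vergassola plays the arm of a Bernoulli bandit that is most informative about the highest mean reward. Its authors argued that it attains the Lai–Robbins bound for fixed arms as the horizon $T$ grows. We prove two-sided bounds for the exact strategy that hold at every horizon, uniformly in the gaps between the arms. An arm with gap $\Delta$ and divergence $D$ from the best is played $(L-\frac12\ln L)/D$ times on average, where $L=\ln(e+T\Delta^2)$, up to an explicit remainder. For fixed arms, this determines the regret up to a bounded term. For any fixed number of arms, Info-p also has the optimal worst-case order $\sqrt T$ and attains the optimal $\ln^2T$ constant of the Bayes regret under every Lipschitz prior density. When that constant is positive, its excess over the Bayes-optimal policy has exact order $\ln T\,\ln\ln T$.

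## 1. Introduction

Information is often used as a substitute for a payoff that is too hard to optimize directly. The link goes back to Kelly's analysis of gambling [1]. It underlies the Infomax principle for neural networks [2], infotactic search [3] and max-value entropy search in Bayesian optimization [4].

Bandit problems provide a test of this substitution, because the best achievable payoffs are known. Reddy, Celani and Vergassola [5] introduced Info-p, which greedily reduces the entropy of the highest probability of success. Their main result is that it saturates the Lai–Robbins bound [6]. They derived this from a Laplace approximation along typical histories and supported it by simulations. Barbier-Chebbah, Vestergaard, Masson and Boursier [7] later proved asymptotic optimality for an analytic approximation of the rule with Gaussian rewards. They stressed the difficulty of analyzing the exact rule, and left worst-case bounds open for the approximate one.

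A limit taken with fixed arms says nothing about gaps that shrink with the horizon. Yet those gaps govern both the worst-case regret and the Bayes regret. Is information still an optimal proxy there? If so, at what order does it start to lose against a player who optimizes the payoff directly?

We answer both questions for Info-p as defined in [5], with no approximation, forced exploration or tuning. We first recall the benchmarks, then present the results and the main argument. The appendices complete the proofs.

## 2. The multi-armed bandit problem in brief

There are $K\ge2$ Bernoulli arms with means $p_1,\dots,p_K\in[0,1]$. Except when averaging over a prior, we label a best arm by $1$. Ties are allowed. Let $\Delta_i=p_1-p_i$, and let $N_i(T)$ be the number of plays of arm $i$ in $T$ rounds. The regret is $R_T=\sum_i\Delta_i\,\mathbb EN_i(T)$. We write
$$v(a)=a(1-a),\qquad \ell(z)=\ln(e+z),\qquad D(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

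There are three standard benchmarks.

*Fixed arms.* A policy whose regret is subpolynomial on all instances satisfies $\mathbb EN_i(T)\ge(1-o(1))\ln T/D(p_i,p_1)$ for each suboptimal arm [6].

*Worst case.* For $T\ge K$, every policy has regret at least of order $\sqrt{KT}$ on some instance [8].

*Average case.* For a prior density $\pi$ on $[0,1]^K$, the Bayes regret is $\int R_T\,\pi$. Let $B_T^*$ be its minimum over all policies, which may know $\pi$ and $T$. Given the means $p_{-i}$ of the arms other than $i$, let $p$ be their maximum, and let $\pi_i(s)$ be the value of $\pi$ at $p_i=p+s$. Under regularity conditions, Lai [9] showed that $B_T^*\sim\kappa\ln^2T$, where
$$\kappa=\frac12\sum_{i=1}^K\int v(p)\,\pi_i(0)\,dp_{-i}.\tag{1}$$
For the uniform prior, $\kappa=(K-1)/(2(K+1))$. We prove the version of Lai's lower bound that we need in Appendix D.

Throughout, $c,C,C_0,C_1,\dots$ are positive constants that depend **only on $K$**. The values of $c$ and $C$ may change from line to line.

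## 3. Results

### 3.1 Info-p

Info-p starts from independent uniform priors. After $n_j$ plays and $w_j$ wins, the posterior variable $\theta_j$ of arm $j$ has law $\mathrm{Beta}(w_j+1,n_j-w_j+1)$. Denote its density by $f_j$ and its tail by $S_j(u)=\Pr(\theta_j>u)$. With $\nu_j=n_j+2$, its mean and variance are
$$m_j=\frac{w_j+1}{\nu_j},\qquad \sigma_j^2=\frac{v(m_j)}{\nu_j+1}.$$
We use $\Pr$ and $\mathrm E$ for the posterior, and $\mathbb P$ and $\mathbb E$ for the true law of the rewards.

Let $M=\max_j\theta_j$, and let $Y_j$ be the next outcome of arm $j$. The expected reduction in the differential entropy of $M$ from playing $j$ is the mutual information
$$I_j=I(M;Y_j)=\mathrm E\,D\big(\mathrm E[\theta_j\mid M],m_j\big).\tag{2}$$
Info-p plays an arm that maximizes $I_j$. Ties are broken by any rule that uses only the past.

### 3.2 Optimality of Info-p at every horizon

**Theorem 1.** *Let $T\ge1$, let the means be arbitrary, and let arm $i$ have gap $\Delta=\Delta_i>0$. Put $L=\ell(T\Delta^2)$. Under Info-p,*
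$$\mathbb EN_i(T)\le \frac{CL}{\Delta^2}.\tag{3}$$
*If also $\eta=\min(p_i,1-p_1)>0$, then, with $H=\ln(1/\eta)$,*
$$-\frac{CH}{\Delta^2}\ \le\ \mathbb EN_i(T)-\frac{L-\frac12\ln L}{D(p_i,p_1)}\ \le\ \frac{C}{\Delta^2}\Big(H+\min\Big\{\ln L,\ \ln\frac1\Delta\Big\}\Big).\tag{4}$$

**Corollary 2.** *Info-p satisfies $R_T\le C\sqrt T$ for all $T$ and all means in $[0,1]^K$. For fixed means in $(0,1)^K$,*
$$R_T=\sum_{i:\Delta_i>0}\frac{\Delta_i}{D(p_i,p_1)}\Big(\ln T-\frac12\ln\ln T\Big)+O(1).$$

*Proof.* Arms with $T\Delta_i^2\le1$ contribute at most $\sqrt T$ in total. Each other arm contributes at most $C\sqrt T$ by (3), because $\ell(z)/\sqrt z$ is bounded for $z\ge1$. The expansion follows from (4). ∎

The proof of Theorem 1 follows two quantities from round to round: the largest gain $\lambda$ and a quantile $x$ of $M$. They are defined by
$$\lambda=\max_jI_j,\qquad \Pr(M>x)=1/e.$$
The first two lemmas hold for every history, typical or not, and are proved in Appendix A. Put $\Psi(z)=1/(z\,\ell(z)^2)$.

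**Lemma 3 (a small gain forces concentration).**

1. *For every $j$, $I_j\le1/\nu_j$ and $m_j\le x$.*
2. *Some arm $j$ satisfies $\nu_j\ge c/\lambda$, $x-m_j\le C\sqrt\lambda$ and $\mathrm E(\theta_j-x)^4\le C\lambda^2$. In particular, $\lambda\ge c/T$ in each of the first $T$ rounds.*
3. *For every $j$ and all $x\le y<u<1$,*
$$S_j(u)\le C\,\Psi\Big(\frac{(u-y)^2}{\lambda(1-y)}\Big).$$

**Lemma 4 (the gain of the played arm).** *If $I_i=\lambda$, $m_i\le u<x$ and $\nu_i(x-u)^4\ge C_0\lambda$, then*
$$\lambda\le5\,\Gamma_i(u),\qquad\text{where}\quad \Gamma_i(u)=\frac{\mathrm E[(\theta_i-m_i)^2;\ \theta_i>u]}{v(m_i)}.$$

The third lemma bounds the chance that Info-p ever becomes confident in a value that is too low. It is proved in Appendix B.

**Lemma 5 (underestimation).** *Let $U(\delta,t)$ be the event that, in some round, $x\le p_1-\delta$ and $\lambda\le1/t$. If $\delta>0$ and $z=t\delta^2\ge1$, then*
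$$\mathbb P\big(U(\delta,t)\big)\le\frac{C}{z\,\ell(z)}\min\Big\{1,\frac1{\delta\,\ell(z)}\Big\}.$$

The factor $1/\ell(z)$ is what makes the sharp uniform bound possible. A bound of order $1/z$ would produce a remainder as large as the main term of (4).

**Proof of (3).** Give each arm an infinite sequence of independent rewards. Write $p=p_1$ and $q=p_i$. For a given $n$, let $\nu=n+2$, and let $m,S,\Gamma$ refer to the posterior based on the first $n$ rewards of arm $i$. Define
$$V_n=\{|m-q|>\Delta/4\},\qquad F_n=V_n\cup U(\Delta/4,n).$$
Assume that $z=n\Delta^2$ exceeds a large constant. The sample mean is within $1/\nu$ of $m$, so Hoeffding's inequality and Lemma 5 give
$$\mathbb P(V_n)\le2e^{-z/32},\qquad \mathbb P(F_n)\le\frac{C}{z\,\ell(z)}\min\Big\{1,\frac1{\Delta\,\ell(z)}\Big\}.\tag{5}$$
Comparison with an integral in the variable $\ell(z)$ yields
$$\sum_{C/\Delta^2\le n<N}\mathbb P(F_n)\le\frac C{\Delta^2}\Big(1+\min\Big\{\ln\ell(N\Delta^2),\ \ln\frac1\Delta\Big\}\Big).\tag{6}$$

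Suppose that $N_i(T)>n$ and $F_n$ fails. Consider the round in which arm $i$ is played for the $(n+1)$th time. There $\lambda\le1/\nu$, and therefore $x>p-\Delta/4$. Lemma 4 applies with $u=q+\Delta/2$.

By Cauchy–Schwarz and facts (F3) and (F4) of Appendix A,
$$\Gamma(u)\le C\sqrt{S(u)}/\nu\le Ce^{-z/16}/\nu.$$
Hence, in that round,
$$c/T\le\lambda\le1/t_n,\qquad\text{where}\quad t_n=\Delta^{-2}e^{n\Delta^2/16}.\tag{7}$$
This is impossible when $n\ge CL/\Delta^2$. Thus
$$\mathbb P(N_i(T)>n)\le\mathbb P(F_n)\qquad\text{for } n\ge CL/\Delta^2.\tag{8}$$
Summing over $n<T$ and using (6) proves (3). ∎

For (4), we repeat this argument at a finer scale and compare $N_i(T)$ with a passage time of a random walk. Appendix C proves the following truncated form.

**Proposition 6.** *In the setting of (4), let $A=(L-\frac12\ln L)/D(p_i,p_1)$. For integers $N$,*
$$\mathbb E[N_i(T)\wedge N]\le A+\frac C{\Delta^2}\Big(H+\min\Big\{\ln\ell(N\Delta^2),\ln\frac1\Delta\Big\}\Big)\qquad(N\ge1),\tag{9}$$
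$$\mathbb E[N_i(T)\wedge N]\ge A-\frac{CH}{\Delta^2}\qquad(N\ge C_1L/\Delta^2).\tag{10}$$

Taking $N=T$ in (9) and $N\to\infty$ in (10) completes the proof of Theorem 1.

The main term has a simple interpretation. After $n$ plays, the gain of arm $i$ is typically of order $\Delta\, n^{-1/2}e^{-nD}$, while that of the best arm is of order $1/T$. The two balance when $nD\approx L-\frac12\ln L$.

### 3.3 The cost of using information as a proxy

Let $B_T$ be the Bayes regret of Info-p under a prior density $\pi$. The strategy still computes with uniform priors and knows neither $\pi$ nor $T$. The arms may be dependent under $\pi$.

**Theorem 7.** *Let $\pi$ be a Lipschitz density on $[0,1]^K$, and let $\kappa$ be given by (1). As $T\to\infty$, both $B_T$ and $B_T^*$ equal $\kappa\ln^2T+O(\ln T\ln\ln T)$. Moreover,*
$$B_T-B_T^*\ \ge\ (2\kappa-o(1))\ln T\,\ln\ln T.\tag{11}$$
*In particular, if $\kappa>0$, then $B_T/B_T^*\to1$ and $B_T-B_T^*=\Theta(\ln T\ln\ln T)$.*

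The proof is in Appendix D. It also identifies a source of the loss. A player who knows $T$ can run Info-p for about $T\ln\ln T/\ln T$ rounds and then keep to the most played arm. This already saves the amount in (11).

### 3.4 Comparison with results for other strategies

Information-directed sampling [10] also uses an information gain, but weighs it explicitly against regret. The criterion (2) has no regret term.

Regret upper bounds with a negative $\ln\ln T$ term are known for IMED [11] and KL-UCB-switch [12]. For Info-p, Corollary 2 gives the exact coefficient of that term, with a bounded remainder on both sides.

The kl-UCB++ [13] and KL-UCB-switch strategies combine the Lai–Robbins constant with worst-case regret $O(\sqrt{KT})$. Our bound matches theirs in $T$. We do not determine the dependence on $K$.

The scale $\ln(T\Delta^2)/D$, and its integration to the constant (1), are due to Lai [9], whose confidence-bound rules use the horizon. Kaufmann [14] compared horizon-free strategies with Lai's rate numerically. Theorem 7 proves that a parameter-free Infomax rule attains Lai's constant and finds the order of its excess.

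## 4. Conclusion

For a fixed number of arms, greedy acquisition of information about the highest mean meets all three benchmarks. It attains the Lai–Robbins constant, the worst-case order $\sqrt T$ and Lai's Bayesian constant. Its difference from direct optimization of the payoff appears in the Bayes regret at order $\ln T\ln\ln T$. We have not found the exact coefficient of that difference, nor the sharp dependence of the worst-case regret on $K$.

## Appendix A. Bounds on the information gain

Each posterior is log-concave. We use the following published facts about it, with the arm index omitted.

- **(F1)** $1/e\le S(m)\le1-1/e$. This is Grünbaum's inequality [15].
- **(F2)** $\sup f\le ef(m)$ [16]. By log-concavity, $f\ge f(u)/e$ on $[m,u]$. Hence $f(u)\le eS(u-r)/r$ whenever $m\le u-r<u\le1$.
- **(F3)** $\mathrm E(\theta-m)^4\le C\sigma^4$ [15]. By Hölder's inequality, $\mathrm E|\theta-m|\ge c\sigma$.
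- **(F4)** $S(m+r)\le e^{-2\nu r^2}$ for $r\ge0$, since the Beta law is sub-Gaussian with variance proxy $1/(4(\nu+1))$ [17].

Direct differentiation shows that $g=vf$ satisfies
$$g'(u)=-\nu(u-m)f(u).\tag{A1}$$
We also use $D(a,b)\le(a-b)^2/v(b)$ and
$$D(a,b)=\int_a^b\frac{s-a}{v(s)}\,ds=\frac{(a-b)^2}{2v(\xi)}\ge2(a-b)^2,\tag{A2}$$
where $\xi$ lies between $a$ and $b$.

For $b<a$, put $Q(a,b)=(a-b)^2/(a(1-b))$. This function increases in $a$, and $Q(b+w(a-b),b)\ge w^2Q(a,b)$ for $0<w\le1$. With $\varphi(a)=\arcsin\sqrt a$,
$$D(a,b)\ge\tfrac12Q(a,b),\qquad \tfrac14Q(a,b)\le(\varphi(a)-\varphi(b))^2\le3Q(a,b).\tag{A3}$$
The first inequality follows from (A2). The others follow from
$$\sin(\varphi(a)-\varphi(b))=\frac{a-b}{\sqrt{a(1-b)}+\sqrt{b(1-a)}}.$$

Finally, $\varphi(\theta)$ has a density proportional to a product of positive powers of sine and cosine, which is log-concave. Thus $\ln S(u)$ is a concave function of $\varphi(u)$.

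### Proof of Lemma 3

*Part 1.* Data processing gives $I_j\le\mathrm ED(\theta_j,m_j)\le\sigma_j^2/v(m_j)\le1/\nu_j$. Also $S_j(x)\le1/e\le S_j(m_j)$, so $m_j\le x$.

*An inequality for parts 2 and 3.* Fix $u\in[x,1)$ and an arm $j$ that maximizes $S_j(u)$. Put $Z=\{M>u\}$ and $a=\mathrm E[\theta_j\mid\theta_j>u]$. By independence,
$$\mathrm E[\theta_j\mid Z]-m_j=w(a-m_j),\qquad w=\frac{S_j(u)}{\Pr(Z)}\prod_{k\ne j}(1-S_k(u))\in\Big[\frac1{2K},1\Big].$$
Since $I_j\ge I(\mathbf 1_Z;Y_j)\ge\Pr(Z)\,D(\mathrm E[\theta_j\mid Z],m_j)$, (A3) gives
$$\lambda\ge cS_j(u)Q(a,m_j)\ge cS_j(u)(\varphi(u)-\varphi(m_j))^2.\tag{A4}$$

*Part 2.* Take $u=x$, so that $S_j(x)\ge1/(eK)$. By (F3),
$$a-m_j\ge\mathrm E(\theta_j-m_j)_+\ge c\sigma_j.$$
As $\sigma_j\le m_j$, it follows that $Q(a,m_j)\ge c\sigma_j^2/v(m_j)$. Then (A4) gives $\lambda\ge c/\nu_j$, and hence $\sigma_j^2\le C\lambda$. Chebyshev's inequality gives $x-m_j\le\sqrt{eK}\,\sigma_j$. The fourth-moment bound now follows from (F3).

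*Part 3.* For $0\le r\le\varphi(1)-\varphi(x)$, let $s(r)=\max_jS_j(u)$, where $\varphi(u)=\varphi(x)+r$. Put $\omega(s)=\sqrt s\,\ln(e^4/s)$, with $\omega(0)=0$. Both $\omega(s)$ and $s^{-1/4}\omega(s)$ increase on $(0,1]$.

The continuous function $r\,\omega(s(r))$ attains its maximum at an interior point $r_0$. Write $s_0=s(r_0)$. Maximality gives $\omega(s(r_0/2))\le2\omega(s_0)$, and hence $s(r_0/2)\le16s_0$.

Let arm $j$ attain $s_0$. Put $\rho=\varphi(x)+r_0-\varphi(m_j)$ and $\alpha=r_0/(2\rho)\le1/2$. Concavity of $\ln S_j$ in $\varphi$, together with (F1), gives
$$\ln s(r_0/2)\ge-\alpha+(1-\alpha)\ln s_0.$$
Therefore $\alpha\ln(e^4/s_0)\le\ln16+5/2$. By (A4), $\rho\sqrt{s_0}\le C\sqrt\lambda$. Consequently,
$$r_0\,\omega(s_0)=2\alpha\rho\sqrt{s_0}\,\ln(e^4/s_0)\le C\sqrt\lambda.$$

Now let $x\le y<u<1$ and $z=(u-y)^2/(\lambda(1-y))$. By (A3), $(\varphi(u)-\varphi(x))^2\ge\lambda z/4$. So every arm satisfies
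$$S_j(u)\ln^2\big(e^4/S_j(u)\big)\le C/z.$$
This implies $S_j(u)\le\min(1,C/z)$, and then $\ln(e^4/S_j(u))\ge c\,\ell(z)$. Substituting back proves the claim. ∎

### Proof of Lemma 4

Take the arm $j$ of Lemma 3(2). If $C_0$ is large enough, Markov's inequality gives
$$\Pr(\theta_j\le u)\le\frac{C\lambda^2}{(x-u)^4}\le\frac{\lambda\nu_i}3\le\frac13.$$
Since $\Pr(\theta_i\le u)\ge1/e$, we have $j\ne i$. Thus $M'=\max_{k\ne i}\theta_k$ satisfies $\Pr(M'\le u)\le\lambda\nu_i/3$.

Put $J(s)=I(\theta_i\vee s;Y_i)$. By data processing, $J$ is nonincreasing and at most $1/\nu_i$. As $M'$ is independent of $(\theta_i,Y_i)$,
$$\lambda=I(M;Y_i)\le I(M,M';Y_i)=\mathrm EJ(M')\le J(u)+\lambda/3.$$
Using $D(a,b)\le(a-b)^2/v(b)$, Cauchy–Schwarz and (F1),
$$J(u)\le\Gamma_i(u)+\frac{(\mathrm E[\theta_i-m_i;\theta_i>u])^2}{(1-S_i(u))\,v(m_i)}\le\frac{\Gamma_i(u)}{1-S_i(u)}\le e\,\Gamma_i(u).$$
Since $3e/2<5$, the lemma follows. ∎

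## Appendix B. Underestimation of the best arm

We prove Lemma 5 by a change of measure to the Bayesian mixture, in the manner of Robbins' method of mixtures [18].

Write $p=p_1$, $y=p-\delta$ and $\ell=\ell(z)$. We may assume that $y>0$, since otherwise the event is empty. We may also assume that $z$ exceeds a large constant.

Let $\tau$ be the first $n\ge0$ at which the posterior based on $n$ rewards of arm 1 satisfies
$$m\le y,\qquad S(u)\le C\Psi\Big(\frac{t(u-y)^2}{1-y}\Big)\quad\text{for all }u\in(y,1),\tag{B1}$$
with the constant of Lemma 3(3). That lemma shows that $U(\delta,t)\subset\{\tau<\infty\}$.

Under $\overline{\mathbb P}$, draw $\theta$ uniformly and then draw Bernoulli($\theta$) rewards. The likelihood ratio of $\mathbb P$ to $\overline{\mathbb P}$ on the first $n$ rewards is the posterior density at $p$. Letting $f,S,m,\nu$ refer to time $\tau$, we obtain
$$\mathbb P(\tau<\infty)=\overline{\mathbb E}[f(p);\ \tau<\infty].\tag{B2}$$
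By (F2) with $r=\delta/2$ and (B1),
$$f(p)\le\frac C\delta\,\Psi\Big(\frac{t\delta^2}{1-y}\Big)\le\frac{C(1-y)}{\delta z\ell^2}.\tag{B3}$$
This proves the bound $C/(\delta z\ell^2)$. If $1-p\le\delta$, it also proves the bound $C/(z\ell)$. It remains to prove the latter when $1-p>\delta$.

Put $d=p-m\ge\delta$. We claim that
$$f(p)\le\frac C{z\ell}\Big[1+\frac1{\delta\ell}\min\big\{1,(\delta\ell/d)^{3/2}\big\}\Big].\tag{B4}$$
Set $b=\min(d,1-p)\ge\delta$, $h=\nu d/v(p)$ and $\ell_d=\ell(td^2)$. For $|u-p|\le b/2$, we have $v(u)/v(p)\in[1/4,9/4]$. By (A1), we also have $-(\ln g)'(u)\in[2h/9,6h]$ there. Hence, for $0\le r\le b/2$,
$$f(p-r)\ge\tfrac49f(p)e^{2hr/9},\qquad f(p+r)\ge\tfrac49f(p)e^{-6hr}.\tag{B5}$$

*Case I: $hb\ge36\ell_d$.* Integrating the first inequality over $r\in[b/4,b/2]$ gives
$$f(p)\le\frac{9e^{-2\ell_d}}b\le\frac{9(\delta/d)^4}{\delta z^2}.$$
This implies (B4), because $\ell^2\le Cz$.

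*Case II: $hb<36\ell_d$.* Put $s=b/(2\ell_d)$. Integrating the second inequality in (B5) over $r\in[s/2,s]$ gives $S(p+s/2)\ge csf(p)$. Combine this with (B1) and (B3). With $s'=\max(s,\delta)$, the result is
$$f(p)\le\frac C{s'}\,\Psi\Big(\frac{ts'^2}{1-y}\Big).\tag{B6}$$

Suppose first that $b=d$. Then (B6) gives $f(p)\le C/(ts'^3\ell^2)$, which proves (B4) when $d\le\delta\ell$. If $d=\delta\ell r$ with $r\ge1$, then $\ell_d\le\ell+2\ln(\ell r)\le5\ell\sqrt r$. So $s'\ge\delta\sqrt r/10$, and (B4) follows again.

Suppose instead that $b=1-p$. Then $1-y\le2b$ and $\ell_d\le\ell(t)$, so $s'\ge(1-y)/(4\ell(t))$. Since also $s'\ge\delta\ge t^{-1/2}$, the argument of $\Psi$ in (B6) is at least $\sqrt t/(4\ell(t))$. The logarithm in $\Psi$ is therefore at least $c\,\ell(t)$, and
$$f(p)\le\frac{C(1-y)}{ts'^3\ell(t)^2}\le\frac C{t\delta^2\ell(t)}\le\frac C{z\ell}.$$
This completes the proof of (B4).

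For large $z$, (B1) gives $S(p)\le1/(2e)$. By (F1), the posterior at time $\tau$ then gives mass at least $1/(2e)$ to $[m,p]$. It follows that
$$\overline{\mathbb P}(\tau<\infty,\ d\le r)\le2e\,\overline{\mathbb P}(p-r\le\theta\le p)\le2er.$$
Consequently,
$$\overline{\mathbb E}\big[\min\{1,(\delta\ell/d)^{3/2}\};\ \tau<\infty\big]\le\int_0^12e\,\delta\ell\,s^{-2/3}\,ds=6e\,\delta\ell.$$
Inserting (B4) into (B2) gives $\mathbb P(\tau<\infty)\le C/(z\ell)$. ∎

## Appendix C. The number of plays of a suboptimal arm

We prove Proposition 6, keeping the notation of the proof of (3). Here $f_n$ denotes the posterior density after $n$ rewards of arm $i$. Note that $H\ge\ln2$.

Set $\delta=\eta\Delta/(8L)$. We take $u=p-2\delta$ for the upper bound and $u=p+2\delta$ for the lower bound. In both cases $u-q\in[7\Delta/8,9\Delta/8]$, and $v\ge\eta/4$ on $[q,p+2\delta]$. By (A2), $D_u=D(q,u)$ satisfies
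$$\Delta^2\le D_u\le\frac{C\Delta^2}\eta,\qquad\Big|\frac1{D_u}-\frac1{D(q,p)}\Big|\le\frac C{L\Delta^2}.\tag{C1}$$

The log-likelihood ratio $W_n=\ln(f_n(q)/f_n(u))$ is a random walk. Its increments $X$ satisfy $\mathbb EX=D_u$, $\mathbb Ee^{-X}=1$ and $X\le2H$. The inequality $e^{-s}-1+s\ge s^2/(2+s_+)$ gives $\mathbb EX^2\le CHD_u$.

Put $k=\lfloor L/(4D_u)\rfloor$. By (C1) and Kolmogorov's inequality,
$$k+1\ge\frac{c\eta L}{\Delta^2},\qquad\mathbb P\Big(\max_{n\le k}W_n>L/2\Big)\le\frac{CH}L.\tag{C2}$$

### Upper bound

Let $n_0=\lceil C\ln(\Delta/\delta)/\Delta^2\rceil$, with $C$ large. For $n\ge n_0$, we have $\nu\delta^4\ge C_0/t_n$ and $t_n\delta^2\ge e^{n\Delta^2/32}$. Lemma 5 gives $\mathbb P(U(\delta,t_n))\le Ce^{-n\Delta^2/32}$.

Suppose that $n\ge\max(n_0,k)$ and $N_i(T)>n$, and that both $F_n$ and $U(\delta,t_n)$ fail. By (7), $x>p-\delta$ when arm $i$ is played for the $(n+1)$th time. Lemma 4 then gives $\Gamma(u)\ge c/T$.

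Integration by parts with (A1) gives
$$\nu\,v(m)\,\Gamma(u)=(u-m)g(u)+\int_u^1g,\qquad \int_u^1g\le S(u)\le\frac{g(u)}{\nu(u-m)}.$$
Here $u-m\in[\Delta/2,2\Delta]$ and $\nu\Delta^2\ge1$, so $\Gamma(u)\le C\Delta f_n(u)/(\nu\,v(m))$. If $w$ is the number of wins, the standard bound on the largest binomial probability gives
$$\frac{f_n(q)}{v(m)}=\frac{\nu}{v(q)}\,\mathbb P(\mathrm{Bin}(\nu,q)=w+1)\le C\sqrt\nu\,v(q)^{-3/2}.$$
Combining these bounds,
$$e^{W_n}\le C\eta^{-3/2}\,T\Delta^2\,(\nu\Delta^2)^{-1/2}.$$
By (C2), this implies $W_n\le b$, where $b=L-\frac12\ln L+CH\ge L/2$.

We now sum $\mathbb P(N_i(T)>n)$ over $n<N$, in three ranges.

- For $n<k$, use $1\le\mathbb P(W_n\le b)+CH/L$, which follows from (C2).
- There are at most $CH/\Delta^2$ indices with $k\le n<n_0$. Indeed, $n_0\le C(H+\ln L)/\Delta^2$ and $\sup_{L\ge1}(C\ln L-c\eta L)=O(H)$.
- For $n\ge\max(n_0,k)$, use the bound $\mathbb P(W_n\le b)+\mathbb P(F_n)+Ce^{-n\Delta^2/32}$.

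This gives
$$\mathbb E[N_i(T)\wedge N]\le\sum_{n\ge0}\mathbb P(W_n\le b)+\sum_{n_0\le n<N}\mathbb P(F_n)+\frac{CH}{\Delta^2}.$$
By Wald's identity, the mean time for $W$ to exceed $b$ is at most $(b+2H)/D_u$. The mean number of later visits to $(-\infty,b]$ is at most
$$\sum_{n\ge0}\mathbb P(W_n\le0)\le\sum_{n\ge0}(\mathbb Ee^{-X/2})^n=\sum_{n\ge0}\cos^n(\varphi(u)-\varphi(q))\le\frac C{\Delta^2}.$$
Together with (6) and (C1), this proves (9). ∎

### Lower bound

Now $u=p+2\delta$. We may assume $L\ge C_2H$ with $C_2$ large, since otherwise (10) is trivial. Then $T\delta^2\ge e^{3L/4}$, and this quantity is as large as we need.

*Step 1: a round with small gain.* Some arm is played at least $T/K$ times in the first $T$ rounds. By Lemma 3(1), there is therefore a first round, no later than $T$, in which $\lambda\le K/T$. Let $n_*$ be the number of earlier plays of arm $i$. Let $G$ be the event that $x\le p+\delta$ in that round.

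If $G$ fails, Lemma 3(2) provides an arm $j$ with at least $cT$ plays and sample mean above $p_j+\delta/2$. The maximal inequality for the reversed martingale of sample means gives
$$\mathbb P(G^c)\le C/(T\delta^2)\le Ce^{-3L/4}.$$

*Step 2: arm $i$ has been played at least $k$ times.* We use the change of measure of Lai and Robbins [6]. Let $\mathbb P'$ be the law under which arm $i$ has mean $u$ and the other arms are unchanged. Arm $i$ is then the best arm, and $G$ implies the event $U(\delta,T/K)$ for that instance. Lemma 5 gives $\mathbb P'(G)\le Ce^{-3L/4}$. By (C2),
$$\mathbb P(G,\ n_*<k)\le e^{L/2}\,\mathbb P'(G)+\mathbb P\Big(\max_{n\le k}W_n>L/2\Big)\le\frac{CH}L.$$

*Step 3: reduction to a stopping time.* On $G$, apply (F2) and Lemma 3(3) with $y=p+\delta$. For a suitable $C_3\ge1$,
$$f_{n_*}(u)\le\frac C{T\delta^3L^2}\le\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{C_3Le^{-L}}{\eta^3\Delta}.$$
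Define $\tau=\inf\{n\ge k:f_n(u)\le\varepsilon\}$. Steps 1 and 2 show that $\mathbb P(N_i(T)<\tau)\le CH/L$.

Put $\bar n=\lceil C_1L/\Delta^2\rceil$, with $C_1$ large. If $n\ge\bar n$ and $V_n$ fails, then (F2) and (F4) give
$$f_n(u)\le(2e/\Delta)e^{-n\Delta^2/8}\le\varepsilon.$$
By (5), $\mathbb E(\tau-\bar n)_+\le C/\Delta^2$. Therefore
$$\mathbb E[N_i(T)\wedge\bar n]\ge\mathbb E\tau-CH/\Delta^2.\tag{C3}$$

*Step 4: the mean of $\tau$.* Wald's identity gives
$$D_u\,\mathbb E\tau=\mathbb EW_\tau\ge\mathbb E\ln f_\tau(q)+\ln(1/\varepsilon).$$
All terms are integrable, since $|\ln f_n(q)|$ grows at most linearly in $n$.

The mixture likelihood ratio $1/f_n(q)$ is a positive martingale. Since $\tau\ge k$, optional stopping gives $\mathbb E[f_k(q)/f_\tau(q)]\le1$. By Jensen's inequality, $\mathbb E\ln f_\tau(q)\ge\mathbb E\ln f_k(q)$.

The last expectation equals $\ln(k+1)$ minus the entropy of $\mathrm{Bin}(k,q)$. That entropy is at most $\frac12\ln(2\pi e(k/4+1/12))$, by the maximum-entropy bound for integer variables [19]. Using (C2),
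$$D_u\,\mathbb E\tau\ge\tfrac12\ln(k+1)-C+\ln(1/\varepsilon)\ge L-\tfrac12\ln L-CH.$$
Together with (C1) and (C3), this proves (10). ∎

## Appendix D. The Bayes regret

We prove Theorem 7. Implied constants may now depend on $\pi$. As in (1), $p$ is the largest mean among the arms other than $i$. We write $p_i=p-\Delta$ and $D=D(p-\Delta,p)$, and define
$$\langle\psi\rangle_t=\sum_i\int dp_{-i}\int_{t^{-1/2}<\Delta<p}\psi\;\pi_i(-\Delta)\,d\Delta.$$

By (A2) and the Lipschitz condition,
$$\pi_i(-\Delta)\frac\Delta D=\frac{2v(p)\pi_i(0)}\Delta+O(1).$$
Under $dp_{-i}$, the variable $p$ has density at most $K$. So $\ln(1/p)$ and $\ln(1/(1-p))$ are integrable. Likewise, the integral of $H$ over $\{p>\Delta\}$ is bounded uniformly in $\Delta$. Integration in $\Delta$ now gives
$$\langle\Delta/D\rangle_t=2\kappa\ln t+O(1),\qquad\langle\Delta\,\ell(t\Delta^2)/D\rangle_t=\kappa\ln^2t+O(\ln t),\tag{D1}$$
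$$\langle H/\Delta\rangle_t=O(\ln t),\qquad\big\langle1/(\Delta\,\ell(t\Delta^2))\big\rangle_t=O(\ln\ln t).\tag{D2}$$

### The regret of Info-p

Gaps below $T^{-1/2}$ contribute $O(1)$ to $B_T$. For the other gaps, apply (4), (D1) and (D2), with $\ln L=O(\ln\ln T)$. This gives $B_T=\kappa\ln^2T+O(\ln T\ln\ln T)$.

### A lower bound for every policy

This is a quantitative form of Lai's bound [9]. Consider any policy, with Bayes regret $B$, and put $\epsilon=1/\ln T$. For $T^{-1/2}<\Delta<\min(p,1-p)$, compare the instances $p_i=p-\Delta$ and $p_i=p+\epsilon\Delta$. Mark them by $-$ and $+$, and let $R_\pm$ be their regrets. Put $D_\epsilon=D(p-\Delta,p+\epsilon\Delta)$.

The divergence between the two laws of the history is $D_\epsilon\,\mathbb E_-N_i(T)$. The Bretagnolle–Huber inequality [20, Theorem 14.2 and Lemma 15.1] and Markov's inequality give
$$\tfrac12e^{-D_\epsilon\mathbb E_-N_i(T)}\le\mathbb P_-(N_i(T)>T/2)+\mathbb P_+(N_i(T)\le T/2)\le\frac{2(R_-+R_+)}{T\epsilon\Delta}.$$
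Using $\ln s\le\ln\epsilon^{-3}+\epsilon^3s$ with $s=\Delta(R_-+R_+)$, we obtain
$$D_\epsilon\,\mathbb E_-N_i(T)\ge\ln(T\Delta^2)-\ln(4/\epsilon^4)-\epsilon^3\Delta(R_-+R_+).$$

Multiply this inequality by the weight
$$\min\{\pi_i(-\Delta),\pi_i(\epsilon\Delta)\}\,\frac\Delta{D_\epsilon}=\frac{2v(p)\pi_i(0)+O(\epsilon+\Delta)}\Delta.$$
Then integrate over $\Delta$ and $p_{-i}$, and sum over $i$. The left side is at most $B$. The first two terms on the right give $\kappa\ln^2T-O(\ln T\ln\ln T)$. Since $\Delta^2/D_\epsilon\le1/2$, the last term subtracts at most
$$\tfrac12K\epsilon^3(B+B/\epsilon)\le K\epsilon^2B.$$
Hence $B_T^*\ge\kappa\ln^2T-O(\ln T\ln\ln T)$. As $B_T^*\le B_T$, the first assertion of Theorem 7 is proved.

### The saving from stopping exploration

Let $t=\lceil T\ln\ln T/\ln T\rceil$ and $\gamma=\ln(T/t)\sim\ln\ln T$. Consider the policy that follows Info-p for $t$ rounds and then keeps to its most played arm.

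It selects arm $i$ only if $N_i(t)\ge t/K$. For $t\Delta^2\ge1$, this has probability at most $C/(t\Delta^2\ell(t\Delta^2))$. To see this, apply (5) and (8) at horizon $t$ with $n=\lceil t/K\rceil-1$; the bound is trivial when $t\Delta^2$ is below a constant. Gaps below $t^{-1/2}$ cost $O(T/t)$ in total. By (D2),
$$B_T^*\le B_t+O\big((T/t)\ln\ln t\big)=B_t+O(\ln T).\tag{D3}$$

It remains to bound what Info-p loses between rounds $t$ and $T$. For $\Delta>t^{-1/2}$,
$$\gamma-2\le\ell(T\Delta^2)-\ell(t\Delta^2)\le\gamma,\qquad\ln\ell(T\Delta^2)-\ln\ell(t\Delta^2)\le\frac\gamma{\ell(t\Delta^2)}.$$
Take $N=\lceil C_1\ell(T)/\Delta^2\rceil$, and note that $N_i(T)-N_i(t)\ge N_i(T)\wedge N-N_i(t)\wedge N$. Apply (10) at horizon $T$ and (9) at horizon $t$. For large $T$,
$$\mathbb E[N_i(T)-N_i(t)]\ge\frac\gamma D-\frac C{\Delta^2}\Big(H+\ln\ln\ln T+\frac\gamma{\ell(t\Delta^2)}\Big).$$
Smaller gaps contribute a nonnegative amount to $B_T-B_t$. Multiplying by $\Delta$ and using (D1) and (D2),
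$$B_T-B_t\ge2\kappa\gamma\ln t-O(\ln T\,\ln\ln\ln T).$$
Together with (D3), this proves (11). ∎
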